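# Step Sizes of Order $1/\delta^2$ for Fair Primal Dual Splitting in Image Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fair primal dual framework of Qu and Han linearizes a fraction $\delta$ of an $L_f$-smooth data term and moves the rest to the dual subproblem. Their convergence theorem needs a primal step $\sigma<1/(\delta L_f)$, and the best general three-function results give $\sigma<2/(\delta L_f)$. We prove that the fair AFBA method, exact or inexact, converges with an ergodic $O(1/N)$ rate for steps of order $1/(\delta^2L_f)$. When the product of the two step sizes is one, the exact threshold is $4/(\delta^2L_f)$ for $\delta\le1/3$ and $2/((2\delta-1)L_f)$ for $\delta\ge2/3$. For all $\delta$ and all products up to one, we determine the threshold within absolute constants. Fair PD3O has the same order of gain for least squares. Counterexamples exclude this gain for fair PD3O in general, for fair Condat–Vũ and for fair PDFP.

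**Index Terms.** Image inverse problem, fair primal dual, splitting method, step size, cyclic monotonicity.

## I. Introduction

In an image inverse problem one observes a noisy version $m$ of $\Phi x$ and seeks the image $x$. Since $\Phi$ loses information, the fidelity term $\frac12|\Phi x-m|^2$ is minimized together with regularizers. Two models tested in [1] are typical.

- *Constrained TV model.* Total variation and a box constraint are used for inpainting.
- *Low-rank TV model.* Total variation and a nuclear norm are used for super-resolution.

Both have the form
$$\min_x\ f(x)+h(x)+g(Kx),\tag{1}$$
where $f$ is convex and $L_f$-smooth, $h$ and $g$ are proper, closed and convex, and $K$ is linear.

The standard primal dual methods for (1) are Condat–Vũ [2], [3], PDFP [4], AFBA [5] and PD3O [6]. The last two extend Davis–Yin splitting [7], [8]. Li and Yan [9] enlarged the admissible product of the primal and dual steps of AFBA. Dai and Yan [10] proved ergodic $O(1/N)$ gap bounds for primal steps up to $2/L_f$. This limit cannot be raised on the class (1), which contains gradient descent. Steps up to $4/L_f$ are known for Davis–Yin splitting, but they require under-relaxation [11].

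Qu and Han [1] write $f=f_1+f_2$, linearize only $f_1$, and join $f_2$ to $g\circ K$. This gives four fair methods, FCV, FPDFP, FAFBA and FPD3O. For the last three they prove convergence and an $O(1/N)$ rate when the steps satisfy $\sigma\tau<1$ and $\sigma L_{f_1}<1$. Applying [10] to FAFBA and FPD3O relaxes the second condition to $\sigma L_{f_1}<2$.

These analyses treat $f_1$ and $f_2$ as unrelated. In all experiments of [1], however, $f_1=\delta f$ and $f_2=(1-\delta)f$, so the implicit part is curved wherever the explicit part is. In this paper we use that relation to pass the barrier $\sigma L_{f_1}=2$ by a factor of order $1/\delta$. The algorithms are unchanged, and no strong convexity is assumed. For example, with $\delta=1/3$ and $\sigma\tau$ near one, the bound on $\sigma L_f$ for FAFBA rises from $3$ in [1] and $6$ in [10] to $36$. At $\sigma\tau=1$ the value $36$ is sharp.

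The proof uses the multipliers of Zames and Falb [12] and of Willems and Brockett [13], which Lessard, Recht and Packard [14] brought to optimization. It also adapts the continuation argument of Megretski and Rantzer [15]. Deducing a gap rate from summable residuals follows the idea of [10]. That convex functions can allow larger splitting parameters than general monotone operators was shown for Douglas–Rachford splitting in [16].

Section II fixes notation. Section III states the algorithms and the convergence results. Section IV gives the examples that establish sharpness, and Section V concludes. The longer proofs are in the appendices.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm. For square-summable sequences $w=(w^k)_{k\in\mathbb Z}$ of vectors, $\langle w,w'\rangle=\sum_k\langle w^k,w'^k\rangle$, and $\|w\|$ is the associated norm. Let
$$(Sw)^k=w^{k-1},\qquad \Delta=I-S,\qquad D=\Delta^*\Delta=\Delta+\Delta^*.$$
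These operators and their adjoints commute, $0\preceq D\preceq4I$, and
$$\langle w,\Delta w\rangle=\tfrac12\|\Delta w\|^2,\qquad \langle w,\Delta^2w\rangle=\tfrac12\|Dw\|^2-\|\Delta w\|^2.\tag{2}$$
A closed convex function $\psi$ is *centered* if $\psi\ge\psi(0)=0$.

**Lemma 1** ([17, Theorem 18.15]). *If $\varphi$ is centered and $\alpha$-smooth, then $\varphi^*-|\cdot|^2/(2\alpha)$ is convex and centered, and $a=\nabla\varphi(x)$ satisfies*
$$\langle a,x\rangle\ge\varphi(x)+\frac{|a|^2}{2\alpha}\ge\frac{|a|^2}{\alpha}.$$

A *multiplier* is a finite sum $M=m_0I+\sum_{j\ne0}m_j(I-S^j)$ with all $m_j\ge0$. Its adjoint is a multiplier with the same $m_0$.

**Lemma 2** ([12]–[14]). *Let $\psi$ be centered, $x,p\in\ell_2$, and $p^k\in\partial\psi(x^k)$ for all $k$. Then $\langle x,Mp\rangle\ge m_0\langle x,p\rangle\ge0$ for every multiplier $M$.*

*Proof.* The values $\psi(x^k)$ are summable because $0\le\psi(x^k)\le\langle p^k,x^k\rangle$. Hence
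$$\langle x,(I-S^j)p\rangle=\sum_k\langle p^k,x^k-x^{k+j}\rangle\ge\sum_k\big(\psi(x^k)-\psi(x^{k+j})\big)=0.\qquad\blacksquare$$

Now let $f=f_1+f_2$ with both parts convex and smooth, and let $L_{f_1}>0$ be a Lipschitz constant of $\nabla f_1$. Put $G=g\circ K+f_2$. The fair saddle point problem is
$$\min_x\max_y\ \mathcal L(x,y):=f_1(x)+h(x)+\langle x,y\rangle-G^*(y).\tag{3}$$
We assume that it has a saddle point $\mathbf v^*=(x^*,y^*)$, that is, $-y^*-\nabla f_1(x^*)\in\partial h(x^*)$ and $y^*\in\partial G(x^*)$. The gap used in [1] is the nonnegative convex function
$$\operatorname{Gap}(x,y)=\mathcal L(x,y^*)-\mathcal L(x^*,y).$$

Throughout, $\delta\in(0,1]$ is a number such that
$$\delta f-f_1\ \text{ is convex}.\tag{4}$$
This holds for $f_1=\delta f$, where $L_{f_1}=\delta L_f$. It also holds for *every* splitting with $\delta=1$, so no problem covered by [1] is excluded.

## III. Algorithm and Convergence Properties

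### A. The fair framework and the new conditions

We recall the inexact framework of [1]. Taking $d^k=0$ gives the exact one.

**Algorithm 1.** Choose $\mathbf v^0=(x^0,y^0)$ and $\sigma,\tau>0$. For $k\ge0$:

1. Set $\hat x^{k+1}=\operatorname{Prox}_{\sigma h}\big(x^k-\sigma y^k-\sigma\nabla f_1(x^k)\big)$.
2. Form $\bar x^{k+1}$ by Table I.
3. Find $z^{k+1}$ and $y^{k+1}\in\partial G(z^{k+1})$ with $y^{k+1}=y^k+\tau(\bar x^{k+1}-z^{k+1})+d^{k+1}$.
4. Form $x^{k+1}$ by Table I.

**Table I. The four fair methods**

| Method | $\bar x^{k+1}$ | $x^{k+1}$ |
|---|---|---|
| FCV | $2\hat x^{k+1}-x^k$ | $\hat x^{k+1}$ |
| FPDFP | $\hat x^{k+1}$ | $\operatorname{Prox}_{\sigma h}(x^k-\sigma y^{k+1}-\sigma\nabla f_1(x^k))$ |
| FAFBA | $\hat x^{k+1}$ | $\hat x^{k+1}-\sigma(y^{k+1}-y^k)$ |
| FPD3O | $2\hat x^{k+1}-x^k+\sigma(\nabla f_1(x^k)-\nabla f_1(\hat x^{k+1}))$ | $\hat x^{k+1}$ |

We assume $\sum_k|d^k|<\infty$, which the error criterion of [1] implies. We also assume $\sigma\tau\le1$, and set
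$$\alpha=\sigma L_{f_1},\quad \rho=\sigma\tau,\quad c=\frac{1-\rho}{\rho},\quad t=\frac{1-\delta}{\delta},\quad R=|\mathbf v^0-\mathbf v^*|+\sum_k|d^k|.$$
The letter $C$ denotes constants depending only on $\sigma,\tau,\delta,L_{f_1}$. Define
$$\kappa(\delta)=\begin{cases}4,&0<\delta\le1/3,\\ 4-\frac43(3\delta-1)^2,&1/3\le\delta\le2/3,\\ 2\delta^2/(2\delta-1),&2/3\le\delta\le1.\end{cases}$$
Note that $2\le\kappa\le4$. For FAFBA, either of the following conditions will suffice:
$$\alpha<2+\frac{2t}{1+7ct},\tag{C1}$$
$$\delta\alpha+C_\delta\,c<\kappa(\delta).\tag{C2}$$
Here $C_\delta\ge4$ depends only on $\delta$ and is fixed in Appendix C.

**Remark 1.** For every $\sigma\tau\le1$, condition (C1) contains the range $\alpha<2$, strictly so if $\delta<1$. Condition (C2) admits every $\sigma$ with $\delta\alpha<\kappa(\delta)$, both at $\sigma\tau=1$ and on an interval of smaller products. Table II compares the bounds.

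**Table II. Bounds on $\sigma L_f$ for $f_1=\delta f$ as $\sigma\tau\uparrow1$**

| Method | From [1] | From [10] | This paper |
|---|---|---|---|
| FAFBA | $1/\delta$ | $2/\delta$ | $\kappa(\delta)/\delta^2$ |
| FPD3O, quadratic $f$ | $1/\delta$ | $2/\delta$ | $2/\delta^2$ |

### B. Convergence of the fair AFBA method

Fix a saddle point and define
$$\begin{aligned}
\varphi(x)&=\sigma\big[f_1(x^*+x)-f_1(x^*)-\langle\nabla f_1(x^*),x\rangle\big],\\
h_0(x)&=\sigma\big[h(x^*+x)-h(x^*)+\langle y^*+\nabla f_1(x^*),x\rangle\big],\\
G_0(x)&=\sigma\big[G(x^*+x)-G(x^*)-\langle y^*,x\rangle\big],\qquad g_0=G_0-t\varphi.
\end{aligned}$$
By (4), $f_2-tf_1$ is convex. Thus all four functions are centered, and $\varphi$ is $\alpha$-smooth.

The *normalized variables* are obtained by subtracting $x^*$ from $x,\hat x,z$ and replacing $y$ by $\sigma(y-y^*)$. We keep the same letters and set all terms of index $k\le0$ to zero. Then FAFBA satisfies, term by term,
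$$\begin{gathered}
p\in\partial h_0(\hat x),\quad q\in\partial g_0(z),\quad a=\nabla\varphi(x),\quad b=\nabla\varphi(z),\quad y=q+tb,\\
x=z+c\Delta y+e_1,\qquad \hat x=x+\Delta y+e_2,\qquad p=-\Delta x-y-Sa+e_3.
\end{gathered}\tag{5}$$
The input $e$ carries the errors and the starting point. For $k\ge2$ it is $e^k=(-d^k/\tau,0,0)$. In terms of the normalized starting point $(x_{\rm in},y_{\rm in})$,
$$e^1=\big(-cy_{\rm in}-d^1/\tau,\ -y_{\rm in},\ x_{\rm in}-\nabla\varphi(x_{\rm in})\big).$$
Put $s=x+y$ and
$$\varepsilon_k=|e_1^k|+|e_2^k|+|e_3^k|,\quad X_k=|x^k|+|y^k|+|z^k|,\quad W_k=\tfrac12|s^k|^2+\tfrac c2|y^{k-1}|^2.$$
For FAFBA we have $\sum_k\varepsilon_k\le CR$. The analysis starts from an identity valid for every input.

**Theorem 1.** *Every solution of (5) satisfies $X_k^2\le C(W_k+\varepsilon_k^2)$ and*
$$\begin{aligned}
&\langle p^{k+1},\hat x^{k+1}\rangle+\langle y^k,z^k\rangle+\langle a^k,x^k\rangle+W_{k+1}-W_k\\
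&\qquad=-\tfrac12|\Delta s^{k+1}|^2-\tfrac c2|\Delta y^k|^2-\langle a^k,\Delta s^{k+1}\rangle+E_k,
\end{aligned}\tag{6}$$
*where $|E_k|\le C(\varepsilon_k+\varepsilon_{k+1})(X_k+X_{k+1}+\varepsilon_{k+1})$. The three inner products on the left are nonnegative.*

*Proof.* See Appendix A. ∎

**Remark 2.** Identity (6) shows where the extra factor $1/\delta$ comes from. If $c=0$ and there are no errors, then $x^k=z^k$, and the inner products on the left sum to at least $(1+t)|a^k|^2/\alpha=|a^k|^2/(\delta\alpha)$. The right side is at most $|a^k|^2/2$. So $W_k$ decreases when $\delta\alpha<2$. To reach $\kappa(\delta)$ we estimate the whole trajectory at once.

**Theorem 2.** *Under (C1) or (C2), the normalized FAFBA iterates satisfy*
$$\sup_kX_k^2+\|a\|^2+\|\Delta y\|^2\le CR^2.$$

*Proof.* See Appendices B and C. ∎

We now state the main result in the original variables.

**Theorem 3.** *Let $\sigma\tau\le1$, and let (C1) or (C2) hold. Then FAFBA has the following properties.*

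*(i) (Convergence.) The sequence $(x^k,y^k)$ converges to a saddle point of (3).*

*(ii) (Convergence rate.) For every saddle point $\mathbf v^*$ and every $N\ge1$,*
$$\operatorname{Gap}\Big(\frac1N\sum_{k=1}^N(\hat x^k,y^k)\Big)\le\frac CN\Big(|\mathbf v^0-\mathbf v^*|+\sum_k|d^k|\Big)^2.$$

*Proof.* See Appendix D. ∎

### C. Convergence of the fair PD3O method

For the least squares terms of the imaging models, FPD3O has the same order of gain.

**Theorem 4.** *Let $f_1$ be quadratic and $\sigma\tau\le1$. Both conclusions of Theorem 3 hold for FPD3O if*
$$\alpha<2+\frac{2t}{1+2\alpha ct}.\tag{C3}$$
*At $\sigma\tau=1$ this condition reads $\delta\alpha<2$.*

*Proof.* See Appendix E. ∎

## IV. Examples

We test the conditions on examples in dimension at most two. We say that a method *fails* if its exact version does not converge, from some starting point, on a problem that has a saddle point and has $K=I$ and $f_1=\delta f$.

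**Theorem 5.** *Let $\delta,\rho\in(0,1]$.*

*(i) FAFBA and FPD3O fail with a quadratic $f$ in each of these cases:*

- *(a) $\alpha\,[\delta(2-\rho)^2-4(1-\rho)]>4\rho$;*
- *(b) $\rho<1$ and $\alpha\ge2+1/(2c)$;*
- *(c) $\rho=1$, $\delta>1/2$ and $\alpha\ge2\delta/(2\delta-1)$.*

*(ii) FCV fails if $\alpha\ge2-3\rho/2$, and FPDFP fails if $\alpha\ge4$, both with a quadratic $f$. FPD3O fails with a nonquadratic $f$ if $\alpha\ge17$.*

*Proof.* See Appendix F. ∎

Case (c) is the classical stability limit of the $\theta$-method for differential equations. Case (a) uses two lines and a rank-one quadratic, as does the example in [10, Section 6], but in a small-angle limit. By (ii), when $\sigma\tau\le1$, FAFBA is the only one of the four methods that allows steps of order $1/(\delta^2L_f)$ for all smooth convex $f$.

Let $\alpha^*(\delta,\rho)$ be the supremum of the values $\alpha$ for which FAFBA converges on all problems of Section II.

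**Corollary 1.** *For $\delta\in(0,1/3]\cup[2/3,1]$,*
$$\delta\,\alpha^*(\delta,1)=\kappa(\delta).$$
*For the remaining $\delta$, we have $8/3\le\kappa(\delta)\le\delta\alpha^*(\delta,1)\le4$. For all $\delta,\rho\in(0,1]$,*
$$\frac{2}{7(\delta+1-\rho)}\le\alpha^*(\delta,\rho)\le\frac{18}{\delta+1-\rho}.$$

*Proof.* The statements for $\rho=1$ follow from (C2), (a) and (c). Let $w=\delta+1-\rho$. Since $\rho(1-\delta)\ge1-w$, condition (C1) gives
$$\alpha^*\ge2+\frac{2\rho(1-\delta)}{\rho\delta+7(1-\rho)(1-\delta)}\ge2+\frac{2(1-w)}{7w}\ge\frac2{7w}.$$
If $1-\rho\ge\delta/8$, then (b) gives $\alpha^*\le2/(1-\rho)\le18/w$. Otherwise the bracket in (a) is at least $\delta/2$, so $\alpha^*\le8/\delta\le9/w$. ∎

## V. Conclusion

Sharing the data term between the two subproblems enlarges the admissible primal step of FAFBA by a factor of order $1/\delta^2$, whereas the general theory accounts only for $1/\delta$. Convergence, the ergodic $O(1/N)$ rate and the tolerance to summable errors all persist. At $\sigma\tau=1$ the threshold is exact for $\delta\le1/3$ and $\delta\ge2/3$. We have not determined the exact constant for $1/3<\delta<2/3$, for $\sigma\tau<1$, or for FPD3O with least squares. Products $\sigma\tau>1$ are not treated.

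## Appendix A. Proof of Theorem 1

The three inner products are nonnegative because $h_0$, $G_0$ and $\varphi$ are centered. By (5),
$$z^k+(1+c)y^k=s^k+cy^{k-1}-e_1^k.$$
Together with $\langle y^k,z^k\rangle\ge0$ and $x^k=s^k-y^k$, this bounds $X_k$.

System (5) also gives
$$\hat x^{k+1}=x^k+\Delta s^{k+1}+e_2^{k+1},\qquad p^{k+1}=-\Delta s^{k+1}-y^k-a^k+e_3^{k+1},$$
and $z^k=x^k-c\Delta y^k-e_1^k$. Collect the terms containing $e$ in $E_k$. The three inner products then sum to
$$-\langle\Delta s^{k+1},s^{k+1}\rangle-c\langle\Delta y^k,y^k\rangle-\langle a^k,\Delta s^{k+1}\rangle+E_k.$$
Applying $2\langle u-v,u\rangle=|u|^2-|v|^2+|u-v|^2$ twice gives (6). ∎

## Appendix B. A Multiplier Inequality

Write $\kappa=\kappa(\delta)$ and $\bar\alpha=\kappa/\delta\ge2$.

**Lemma 3.** *There are multipliers $M_1=\gamma I+\theta\Delta$, $M_2$ and $M_3$, depending only on $\delta$, with the following properties. We have $\gamma=1-2\theta\ge1/2$, the coefficient $m_0$ of $M_3$ is $\gamma(1+t)$, and for all $z,y,b\in\ell_2$,*
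$$T:=\langle z+\Delta y,M_1(\Delta z+y+Sb)\rangle-\langle z,M_2(y-tb)\rangle\ \ge\ \langle z-b/\bar\alpha,M_3b\rangle.\tag{7}$$

*Proof.* Take $r\in[0,1/\sqrt2]$, to be chosen below. Set $\theta=r(1-r)$, $\beta=r^2(1-r^2)$, and
$$\begin{aligned}
M_2&=M_1+2r^2D,& A&=M_1-2r^2I=(1-2r)I+\theta\Delta,\\
M_0&=M_1(I-2r\Delta+\theta D),& M_3&=M_0+tM_2+(2\beta/\bar\alpha)D\Delta.
\end{aligned}$$

By (2), the part of $T$ without $b$ is
$$\tfrac12\|\Delta y\|^2+\langle\Delta y,A\Delta z\rangle+\tfrac12(1-2r)^2\|\Delta z\|^2+\tfrac\theta2\|Dz\|^2.$$
We have $\|A\Delta z\|^2=(1-2r)^2\|\Delta z\|^2+\theta(1-2r+\theta)\|Dz\|^2$ and $\theta(2r-\theta)=\beta$. So this part equals
$$\tfrac12\|\Delta y+A\Delta z\|^2+\tfrac\beta2\|Dz\|^2.$$
Since $\Delta^*S=-\Delta$ and $S+\Delta A^*=I-2r\Delta+\theta D$, the part of $T$ containing $b$ is
$$\langle\Delta y+A\Delta z,M_1Sb\rangle+\langle z,(M_0+tM_2)b\rangle.$$
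Completing both squares gives
$$T-\langle z-b/\bar\alpha,M_3b\rangle=\tfrac12\|\Delta y+A\Delta z+M_1Sb\|^2+\tfrac\beta2\|Dz-2\Delta b/\bar\alpha\|^2+\Pi,$$
where
$$\Pi=\frac{\langle b,M_3b\rangle}{\bar\alpha}-\frac12\|M_1b\|^2-\frac{2\beta}{\bar\alpha^2}\|\Delta b\|^2.$$

Clearly $M_1$ and $M_2$ are multipliers. Using $\Delta^2=2\Delta-(I-S^2)$ and $D\Delta=3\Delta+\Delta^*-(I-S^2)$, we find
$$M_3=\gamma(1+t)I+\mu_1\Delta+\mu_{-1}\Delta^*+\mu_2(I-S^2),$$
with
$$\begin{aligned}
\mu_1&=\theta^2-2r^2+tr(1+r)+6\beta/\bar\alpha,\\
\mu_{-1}&=\theta(1-\theta)+2tr^2+2\beta/\bar\alpha\ge0,\\
\mu_2&=\beta(1-2/\bar\alpha)\ge0.
\end{aligned}$$
The symmetric part of $I-S^2$ is $D(4I-D)/2$. Hence $\Pi=\langle b,\pi(D)b\rangle$, where
$$\pi(\lambda)=\frac{2\gamma(1+t)+(\mu_1+\mu_{-1})\lambda+\mu_2\lambda(4-\lambda)}{2\bar\alpha}-\frac{\gamma^2+\theta(1-\theta)\lambda}{2}-\frac{2\beta\lambda}{\bar\alpha^2}.$$
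This polynomial is concave, so it is nonnegative on $[0,4]$ if it is nonnegative at both ends. There,
$$2\kappa\,\pi(0)=\gamma(2-\gamma\kappa),\qquad 2\kappa^2\pi(4)=2\kappa\,[1+4r^2(2-3\delta)]+16\beta\delta^2-\kappa^2.$$
It remains to choose $r$ so that $\gamma\kappa\le2$, $\pi(4)\ge0$ and $\mu_1\ge0$. The last inequality is automatic for $\delta\le1/2$, since then $tr(1+r)\ge2r^2$.

**Case $\delta\le1/3$.** Take $r=1/2$. Then $\gamma\kappa=2$ and $2\kappa^2\pi(4)=8-24\delta+3\delta^2>0$.

**Case $1/3\le\delta\le2/3$.** Take $r^2=3\delta/4$, and put $\xi=3\delta-1=4r^2-1\in[0,1]$. Since $0\le2r-1\le\xi/2$,
$$\gamma\kappa=2\big(1+(2r-1)^2\big)(1-\xi^2/3)\le2.$$
Substitution gives
$$18\kappa^2\pi(4)=(1+\xi)^3(3-\xi)-8\xi^2(3-\xi^2)=(1-\xi)^2(7\xi^2+14\xi+3)\ge0.$$
Suppose $\delta\ge1/2$, so that $1/2\le t\le1$. The identity $2\delta^2-(2\delta-1)\kappa=\frac29(1-\xi)^2(4\xi+7)$ shows that $1/\bar\alpha\ge(1-t)/2$. Using $r\le1/\sqrt2$, we obtain
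$$\frac{\mu_1}{r^2}=(1-r)^2-2+t\Big(1+\frac1r\Big)+\frac{6(1-r^2)}{\bar\alpha}\ge1-\sqrt2+t\Big(\sqrt2-\frac12\Big)\ge\frac34-\frac1{\sqrt2}>0.$$

**Case $\delta\ge2/3$.** Take $2r^2=\nu:=(1-\delta)/(2\delta-1)\in[0,1]$. Then
$$\delta=\frac{1+\nu}{1+2\nu},\qquad t=\frac\nu{1+\nu},\qquad\bar\alpha=2(1+\nu),$$
and substitution gives $\pi(4)=0$. Next, $\kappa/2=1+\nu^2/(1+2\nu)\le1+\nu/3$. Also $\gamma\le1-\nu/3$, because $r\le3/4$. Thus $\gamma\kappa\le2$. Finally,
$$\mu_1=\frac{2r^2(1-r^2+r^4-2r^3)}{1+2r^2}\ge0,$$
since $1-r^2+r^4\ge3/4>2r^3$. ∎

## Appendix C. Proof of Theorem 2

We consider (5) with arbitrary centered $h_0,g_0$, an arbitrary centered $\alpha$-smooth $\varphi$, and an arbitrary input. All sequences vanish for $k\le0$. The equations give
$$\begin{aligned}
\hat x^k+p^k&=x^{k-1}-y^{k-1}-a^{k-1}+e_2^k+e_3^k,\\
z^k+(1+c)y^k&=\hat x^k+(1+c)y^{k-1}-e_1^k-e_2^k.
\end{aligned}\tag{8}$$
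These are proximal steps for $h_0$ and $(1+c)G_0$. So (5) has exactly one solution, and its terms up to index $k$ depend only on the input up to index $k$.

**Step 1: square-summable solutions.** Suppose $X,\varepsilon\in\ell_2$, and let
$$\mathcal E=\sum_{|j-k|\le4}\varepsilon_k(X_j+\varepsilon_j).$$
We claim that
$$\|a\|^2\le C\mathcal E.\tag{9}$$
In the computations below, every term with a factor $e_i$ is $O(\mathcal E)$, because all shifts involved have length at most four.

Summing (6) gives
$$\langle p,\hat x\rangle+\langle y,z\rangle+\langle a,x\rangle+\tfrac12\|\Delta s\|^2+\tfrac c2\|\Delta y\|^2\le\|a\|\|\Delta s\|+O(\mathcal E).\tag{10}$$
Monotonicity of $\partial G_0$ gives $\langle\Delta z,\Delta y\rangle\ge0$. Since $\Delta z=\Delta s-\Delta y-c\Delta^2y-\Delta e_1$ and $\langle\Delta^2y,\Delta y\rangle\ge0$, it follows that $\|\Delta y\|^2\le\langle\Delta s,\Delta y\rangle+O(\mathcal E)$. From this and (10),
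$$\|\Delta y\|^2\le\|\Delta s\|^2+O(\mathcal E),\qquad\|\Delta s\|^2\le4\|a\|^2+O(\mathcal E).\tag{11}$$
Smoothness of $\varphi$ gives
$$|a^k-b^k|\le\alpha|x^k-z^k|\le\alpha\big(c|\Delta y^k|+\varepsilon_k\big).\tag{12}$$

**Case (C2).** Here $c\le1$ and $\alpha<\bar\alpha$. Let $C'$ denote constants depending only on $\delta$. By (11), (12) and the formula for $\Delta z$,
$$\mathcal D:=\|\Delta z\|^2+\|\Delta y\|^2+\|a\|^2+\|b\|^2\le C'\|a\|^2+O(\mathcal E).$$
Up to input terms, (5) gives
$$\hat x=(z+\Delta y)+c\Delta y,\qquad p=-(\Delta z+y+Sb)-c\Delta^2y-S(a-b).$$
Lemma 2 yields $\langle\hat x,M_1p\rangle+\langle z,M_2q\rangle\ge0$. With $T$ as in (7), this reads
$$T+\langle z+\Delta y,M_1S(a-b)\rangle\le c\langle\Delta y,M_1p\rangle-c\langle z+\Delta y,M_1\Delta^2y\rangle+O(\mathcal E).$$

The right side is at most $C'c\mathcal D+O(\mathcal E)$. For its first term, use $\langle\Delta y,M_1y\rangle=\frac12\|\Delta y\|^2$ and the formula for $p$. For its second, move one factor $\Delta$ across and use $\|\Delta^*z\|=\|\Delta z\|$. On the left, write $M_1S=\gamma I-\Delta(\gamma I-\theta S)$ and use (12). We obtain
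$$T+\gamma\langle z,a-b\rangle\le C'c\mathcal D+O(\mathcal E).$$

The vector $z^k-b^k/\bar\alpha$ is a subgradient at $b^k$ of the centered function $\varphi^*-|\cdot|^2/(2\bar\alpha)$. Lemmas 2 and 3 therefore give $T\ge\gamma\langle z-b/\bar\alpha,b\rangle$. Hence
$$\langle z,a\rangle-\|b\|^2/\bar\alpha\le C'c\mathcal D+O(\mathcal E).$$
By (12), replacing $z$ by $x$ and $b$ by $a$ costs another term of the size of the right side. Lemma 1 now gives
$$\Big(\frac1\alpha-\frac1{\bar\alpha}\Big)\|a\|^2\le C''c\|a\|^2+O(\mathcal E),$$
where $C''$ depends only on $\delta$. The coefficient on the left is at least $(\kappa-\delta\alpha)/(\delta\bar\alpha^2)$. Thus (9) follows from (C2) with $C_\delta=\max\{4,\delta\bar\alpha^2C''\}$.

**Case (C1).** If $c=0$, then (C1) says $\delta\alpha<2$ and implies (C2). If $\alpha<2$, then (10) and Lemma 1 give $(1/\alpha-1/2)\|a\|^2\le O(\mathcal E)$.

Otherwise $c,t>0$, and after a slight increase of $\alpha$ we may assume $m:=\alpha/2-1>0$. Condition (C1) becomes $1/m>1/t+7c$. Put
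$$\chi=\frac{cm^2}{1+m}<1,\qquad B=\frac{2\alpha c^2}{c+\chi}=\frac{4c(1+m)^2}{1+m+m^2}\le\frac{16c}3.$$
By (10), (11) and Lemma 1,
$$\frac{\|a\|^2+t\|b\|^2}\alpha+\frac{c+\chi}2\|\Delta y\|^2\le\|a\|\|\Delta s\|-\frac{1-\chi}2\|\Delta s\|^2+O(\mathcal E)\le\frac{\|a\|^2}{2(1-\chi)}+O(\mathcal E).$$
Multiply by $\alpha$, then use (12) and the Cauchy–Schwarz inequality:
$$\frac{\|a\|^2}{1/t+B}\le t\|b\|^2+\frac{\|a-b\|^2}B\le\frac{m+\chi}{1-\chi}\|a\|^2+O(\mathcal E).$$
This proves (9), because
$$\frac{1-\chi}{m+\chi}=\frac1m-\frac{\chi(1+m)}{m(m+\chi)}\ge\frac1m-c>\frac1t+B.$$

**Step 2: continuation.** For $\eta\in(0,1)$, replace $g_0$ by the centered function
$$g_\eta(z)=\min_u\Big\{g_0(u)+\frac{|u-z|^2}{2\eta}\Big\}+\frac\eta2|z|^2.$$
Also replace $\varphi$ by $\omega\varphi$, with $\omega\in[0,1]$. Step 1 applies to all these systems with the same constants. Call $\omega$ *good* if every $\ell_2$ input produces an $\ell_2$ solution. We show that $\omega=1$ is good.

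Let $Z_k=|x^k|+|z^k|$. Since $g_\eta$ is smooth and $\eta$-strongly convex,
$$\langle y^k,z^k\rangle\ge\eta|z^k|^2,\qquad |y^k|\le C_\eta|z^k|,\qquad X_k\le C_\eta\big(|z^k|+|z^{k-1}|+\varepsilon_k\big).\tag{13}$$
For an $\ell_2$ solution, (9) and (10) give $\eta\|z\|^2\le C\mathcal E\le C\|\varepsilon\|(\|X\|+\|\varepsilon\|)$. With (13), this yields
$$\|Z\|\le\Gamma\|\varepsilon\|,\tag{14}$$
where $\Gamma$ depends on $\eta$ but not on $\omega$.

Write $\|\cdot\|_N$ for the norm over indices $k\le N$. If $\omega=0$, then $a=0$. Sum (6) over $k<N$, and use (13) and $X_N^2\le C(W_N+\varepsilon_N^2)$. The result is $\|X\|_N^2\le C_\eta\|\varepsilon\|(\|X\|_N+\|\varepsilon\|)$ for all $N$. So $0$ is good.

Let $\omega$ be good, and take a solution for $\omega'$ with an $\ell_2$ input $e$. Keep $x,\hat x,z,p,q$, and recompute $a,b,y$ with $\omega$. This gives a solution for $\omega$ whose input satisfies
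$$\varepsilon'_k\le\varepsilon_k+C|\omega-\omega'|(Z_k+Z_{k-1}).$$
Setting this input to zero after index $N$ leaves the solution unchanged up to $N$. Hence (14) gives
$$\|Z\|_N\le\Gamma\|\varepsilon\|+2C\Gamma|\omega-\omega'|\,\|Z\|_N.$$
Thus $\omega'$ is good whenever $4C\Gamma|\omega-\omega'|\le1$. Finitely many such moves reach $\omega=1$.

**Step 3: removing the regularization.** Apply the input generated by FAFBA to the system with $g_\eta$ and $\omega=1$. By Step 2 the solution is in $\ell_2$. Let $\bar X=\sup_kX_k$. Since $\sum_k\varepsilon_k\le CR$, we have $\mathcal E\le CR(\bar X+R)$.

Partial sums of (6), together with (9), give $\sup_kW_k\le C\mathcal E$. Hence $\bar X^2\le CR(\bar X+R)$, so $\bar X\le CR$ and $\mathcal E\le CR^2$. By (9) and (11), the asserted bound holds for the regularized system, with $C$ independent of $\eta$.

Finally let $\eta\to0$. For fixed $w$, the point $z_\eta=\operatorname{Prox}_{(1+c)(g_\eta+t\varphi)}(w)$ satisfies
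$$z_\eta+(1+c)\big(q_\eta+\eta z_\eta+t\nabla\varphi(z_\eta)\big)=w,\qquad q_\eta\in\partial g_0(z_\eta-\eta q_\eta).$$
Since $|z_\eta|\le|w|$, the vectors $q_\eta$ are bounded. Therefore $z_\eta-\eta q_\eta=\operatorname{Prox}_{(1+c)G_0}(w+O(\eta))$, and these nonexpansive proximal maps converge pointwise. By induction in (8), each regularized iterate converges to the corresponding FAFBA iterate. Fatou's lemma completes the proof. ∎

## Appendix D. Proof of Theorem 3

Theorem 2 gives $\sum_k(|a^k|^2+|E_k|)\le CR^2$. The right side of (6) is at most $-\frac14|\Delta s^{k+1}|^2+|a^k|^2+E_k$. Consequently $W_k$ converges, and
$$\sum_k\big(\langle p^k,\hat x^k\rangle+\langle y^k,z^k\rangle+\langle a^k,x^k\rangle+|\Delta s^k|^2\big)\le CR^2.\tag{15}$$

(i) The iterates are bounded, and $\Delta x^k,\Delta y^k,e^k\to0$. By (5), the vectors $\hat x^k-x^k$, $z^k-x^k$ and $p^k+y^k+a^k$ tend to zero. Subdifferentials have closed graphs, so every cluster point is a saddle point.

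Now normalize at such a cluster point. The corresponding sequence $W_k$ converges and has a subsequence tending to zero. Hence $W_k\to0$, and $X_k\to0$ by Theorem 1.

(ii) In normalized variables, $\sigma$ times the gap at the $k$th point is
$$h_0(\hat x^k)+\varphi(\hat x^k)+G_0^*(y^k).$$
The first term is at most $\langle p^k,\hat x^k\rangle$, and the third is at most $\langle y^k,z^k\rangle$. By smoothness and Lemma 1,
$$\varphi(\hat x^k)\le\langle a^k,x^k\rangle+\tfrac12|a^k|^2+\tfrac{1+\alpha}2|\Delta y^k+e_2^k|^2.$$
By (15) and Theorem 2, the gaps sum to at most $CR^2$. Jensen's inequality gives the rate. ∎

## Appendix E. Proof of Theorem 4

Use normalized variables, now keeping the actual terms of index $0$. Write $\nabla\varphi(x)=Hx$ with $0\preceq H\preceq\alpha I$, and $|x|_H^2=\langle Hx,x\rangle$. In this appendix, put
$$s^k=x^k-y^k-Hx^k,\quad w^k=x^k+\Delta s^k,\quad e^k=d^k/\tau,\quad W_k=\tfrac12|s^k|^2+\tfrac c2|y^k|^2.$$
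For $k\ge1$, FPD3O gives $x^k=\operatorname{Prox}_{h_0}(s^{k-1})$ and
$$p^k:=-\Delta s^k-y^k-Hx^k\in\partial h_0(x^k),\quad z^k=w^k-c\Delta y^k+e^k,\quad q^k:=y^k-tHz^k\in\partial g_0(z^k).$$
Let $U_k=t|z^k|_H^2+\frac c2|\Delta y^k|^2$. Expanding as in Appendix A,
$$\langle p^k,x^k\rangle+\langle q^k,z^k\rangle+W_k-W_{k-1}+\tfrac12|\Delta s^k|^2-\langle H\Delta s^k,w^k\rangle+|w^k|_H^2+U_k=\langle y^k,e^k\rangle.$$

Since $w^k+e^k=z^k+c\Delta y^k$, the Cauchy–Schwarz inequality gives $U_k\ge j|w^k+e^k|_H^2$ with $j=t/(1+2\alpha ct)$. By (C3), there is $\vartheta\in(0,1)$ with $\alpha<2(1+\vartheta j)$. We apply this lower bound to $\vartheta U_k$ only. The form
$$\tfrac12|\Delta s^k|^2-\sqrt\alpha\,|\Delta s^k|\,|w^k|_H+(1+\vartheta j)|w^k|_H^2$$
is positive definite in the two norms. Moreover $|x^k|\le|s^{k-1}|$, so $|y^k|+|w^k|\le C(\sqrt{W_k}+\sqrt{W_{k-1}})$. For some $c_0>0$ depending only on $\alpha,c,t$, we conclude that
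$$\langle p^k,x^k\rangle+\langle q^k,z^k\rangle+c_0\big(|\Delta s^k|^2+|x^k|_H^2+U_k\big)+W_k-W_{k-1}\le C|e^k|\big(\sqrt{W_k}+\sqrt{W_{k-1}}\big).$$

Summation shows that $V=\max_{k\le N}W_k$ satisfies $V\le CR^2+CR\sqrt V$. Hence $\sup_kW_k\le CR^2$, the sequence $W_k$ converges, and the first three terms on the left have sum at most $CR^2$.

In particular $\Delta s^k\to0$ and $z^k-x^k\to0$, so all cluster points are saddle points. Normalizing at one of them gives $W_k\to0$, and therefore $(x^k,y^k)\to0$. Finally, $\sigma$ times the $k$th gap is at most $\langle p^k,x^k\rangle+|x^k|_H^2+\langle q^k,z^k\rangle+U_k$. Jensen's inequality gives the rate. ∎

## Appendix F. Proof of Theorem 5

By scaling, take $\sigma=1$ and $\tau=\rho$. An example for one value of $\alpha$ serves for all larger values. The origin is a saddle point in every example.

**Case (a).** In $\mathbb R^2$, let $\nabla f_1=H=\operatorname{diag}(0,\alpha)$ and $j=-\delta(2-\rho)/2$. For small $\vartheta>0$, let $u_1,u_2$ be the unit vectors at angles $(j+1)\vartheta$ and $j\vartheta$ to the first axis. Denote their second coordinates by $n_1,n_2$. Let $h$ and $g$ be the indicator functions of $\mathbb Ru_1$ and $\mathbb Ru_2$.

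Both methods are linear on this problem. We seek a complex solution proportional to $(1-\zeta)^{-k}$, with amplitudes $\hat x=\xi_1u_1$ and $z=\xi_2u_2$. On such a solution $\Delta$ acts as multiplication by $\zeta$. Both methods require $\langle u_2,y-tHz\rangle=0$. The remaining equations are
$$\begin{aligned}
\text{FAFBA:}\quad&x=(1-\rho)\hat x+\rho z,&&\zeta y=\rho(\hat x-z),&&\langle u_1,\zeta x+y+(1-\zeta)Hx\rangle=0;\\
\text{FPD3O:}\quad&x=\hat x,&&\zeta y=\rho\big(x-z+\zeta(I-H)x\big),&&\langle u_1,\zeta x+(1-\zeta)(y+Hx)\rangle=0.
\end{aligned}$$
For $\zeta\ne0,1$, each system has a solution $(\xi_1,\xi_2)\ne0$ exactly when
$$\begin{aligned}
&\big[\rho+(1-\rho)\big(\zeta^2+\alpha n_1^2\zeta(1-\zeta)\big)\big]\big[\rho+t\alpha n_2^2\zeta\big]\\
&\qquad+\rho^2\cos\vartheta\,\big[(\zeta^2-1)\cos\vartheta+\alpha n_1n_2\zeta(1-\zeta)\big]=0.
\end{aligned}$$
Put $\zeta=\vartheta w$ and divide by $\rho\vartheta^2$. The equation becomes $w^2+\rho+\vartheta Jw+O(\vartheta^2)=0$, with an analytic remainder, where
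$$J=\alpha\big[(1-\rho)(j+1)^2+\rho j(j+1)+tj^2\big]=\alpha\big[1-\rho-\delta(2-\rho)^2/4\big].$$
The implicit function theorem gives a root $w=i\sqrt\rho-\vartheta J/2+O(\vartheta^2)$. Hence
$$|1-\zeta|^2=1+(J+\rho)\vartheta^2+O(\vartheta^3).$$
Condition (a) says $J+\rho<0$. For small $\vartheta$, the real or imaginary part of this solution is therefore an unbounded trajectory.

**Case (b).** In $\mathbb R$, take $f_1=\alpha x^2/2$ with $\alpha=2+1/(2c)$, take $h=0$, and let $g$ be the indicator of $\{0\}$. Then $z^k=0$. FAFBA has the cycle $(x^k,y^k)=(-1)^k(1-\rho,\rho/2)$, and FPD3O has the cycle $(-1)^k(1,2-\alpha)$.

**Case (c).** Take $f_1=\alpha x^2/2$ and $h=g=0$. For $k\ge1$, both methods satisfy $(1+t\alpha)x^{k+1}=(1-\alpha)x^k$. The ratio is $-1$ at $\alpha=2\delta/(2\delta-1)$, so any start with $x^1\ne0$ fails to converge.

**Case FCV.** Use the functions of (b), now with $\alpha=2-3\rho/2$. Then $(-1)^k(1,3\rho/2)$ is a cycle.

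**Case FPDFP.** Take $f_1=\alpha x^2/2$, $h=x^2/2$, and let $g$ be the indicator of $\{0\}$. For $\alpha=(6-2\rho)/(2-\rho)\le4$, the sequence $(-1)^k(1-\rho/2,\rho/2)$ is a cycle, with $\hat x^k=(-1)^k$.

**Case FPD3O with nonquadratic $f$.** In $\mathbb R^2$, put
$$x=(1,0),\quad z=(-1,2),\quad a=(8,2),\quad y=-\rho(6,3),\quad m=x-a/17.$$
Let $P=\operatorname{conv}\{\pm z,\pm m\}$ and $f_1=\frac{17}2\operatorname{dist}(\cdot,P)^2$, which is convex and $17$-smooth. Since $\langle a,m\rangle=4=|\langle a,z\rangle|$, the projection of $x$ onto $P$ is $m$. Thus $\nabla f_1(\pm x)=\pm a$ and $\nabla f_1(\pm z)=0$.

Let $g$ be the indicator of $\mathbb Rz$. Let $h(u)=3(1-\rho)u_1^2$ if $u_2=0$, and $h(u)=+\infty$ otherwise. Then
$$\operatorname{Prox}_h(x-y-a)=-x,\qquad 2y=\rho(3x-2a-z),\qquad y\in z^\perp=\partial G(z).$$
Hence $(x^k,y^k,z^k)=(-1)^k(x,y,z)$ is a trajectory of FPD3O for every $\delta$. ∎
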